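\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\FNN}{\mathcal F_{\rm NN}}
\newcommand{\sF}{\mathscr F}
\newcommand{\sE}{\mathscr E}
\newcommand{\sD}{\mathscr D}
\newcommand{\sP}{\mathscr P}
\newcommand{\sT}{\mathscr T}
\newcommand{\sW}{\mathscr W}
\newcommand{\sfW}{\mathsf W}
\newcommand{\sfS}{\mathsf S}
\newcommand{\eps}{\epsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\operatorname{poly}}
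\newcommand{\st}[2]{\langle #1\,|\,#2\rangle}

\title{Optimal Model Reduction Using WeldNet:\\
Smaller Propagators from More Time Steps and Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
WeldNet reduces an evolution system with $d$ intrinsic parameters by
splitting time into windows, each with an autoencoder and a latent
propagator. Its known approximation theorem reaches accuracy $\eps$ with
propagators of width $O(\eps^{-(d+1)})$, provided that the number $n$ of time
steps is at least of order $1/\eps$. Under the same assumptions on the system
and with the same latent dimension $d+1$, we determine the optimal propagator
size up to logarithmic factors. For $d\ge2$, any $n$, and $\sfW$ equal
windows, ReLU networks whose width $W$ and depth $L$ are at least
polylogarithmic suffice as soon as $W^2L^2$ reaches $\eps^{-d}/(n\sfW)$. A
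matching lower bound holds even for larger latent spaces. For $d=1$ and $n$ of
order $1/\eps$ or more, polylogarithmic size suffices. Thus finer grids and
additional windows both shrink the networks that are needed. The construction
spreads its computation over many time steps while staying uniformly close to
the true latent trajectory at each of them.
\end{abstract}

\noindent\textbf{Key words.} model reduction, approximation theory, ReLU
networks, dynamical systems

\noindent\textbf{MSC codes.} 41A25, 41A46, 68T07

\section{Introduction}

Simulating an evolution equation for many initial conditions is expensive, and
model reduction replaces the equation by a system with few variables.
Projection methods look for these variables in a linear subspace \cite{BGW}.
They lose their efficiency on transport-dominated problems, which has led to
reduced models built from autoencoders \cite{LC}. Approximation theorems for
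models with learned latent dynamics can be found in \cite{FFBM,TPR}.

WeldNet, due to Dahal, Cheng, Liu, Lai and Liao \cite{Weld}, is a model of
this kind in which every time window has its own autoencoder and its own
one-step propagator. The main theorem of \cite[Section 3.2]{Weld} concerns
trajectories that fill a $(d+1)$-dimensional manifold and whose latent codes
solve a Lipschitz ODE. It gives uniform accuracy $\eps$ with propagators of
width $O(\eps^{-(d+1)})$ and logarithmic depth. The propagator there is an
Euler step, so for fixed windows the time step must be $O(\eps)$. The bound
does not improve when steps or windows are added, and no lower bound is given.

Several other results bear on this theorem. Inserting the optimal
approximation rates of \cite{SYZ,Nagler} into the Euler step lowers the product
of width and depth to $\eps^{-(d+1)/2}$. M\"uller \cite{Muller} approximates
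flows in space and time by residual networks. Guo \cite{Guo} shows that the
paths of residual networks with Lipschitz fields on fine grids have description
length $\eps^{-d}$ up to logarithms, and reproduces them by a shared network
with about $\eps^{-d}$ operations per call. For a static target, it is known
that repeating a network can replace parameters \cite{KS,ZLZ}. The work closest
to ours in this respect is that of Liang and Chen \cite{LiangChen}, who prove
that $J$ modules of fixed size, called $n$ times in total, approximate a
Lipschitz function on $[0,1]^d$ at the sharp rate $(Jn)^{-1/d}$. Their network
has to be right only after the last call, and its state carries separate
working coordinates for $2d+1$ grids. A WeldNet has to be right after every
call, and its $d+1$ coordinates are already taken by position and time.

We show that WeldNet nevertheless gains the full benefit of repetition. With
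$n$ time steps and $\sfW$ equal windows, and up to logarithmic factors, our
contributions are as follows.
\begin{enumerate}
\item \textbf{Smaller propagators on every grid.} For $d\ge2$, width $W$ and
depth $L$ suffice when $W^2L^2\gtrsim\eps^{-d}/(n\sfW)$. There is no condition
on the time step. With $n\asymp1/\eps$ and one window, the product $WL$ drops
from $\eps^{-(d+1)}$ in \cite{Weld} to $\eps^{-(d-1)/2}$.
\item \textbf{One-parameter families.} For $d=1$ and $n\gtrsim1/\eps$, width
$\eps^{-2}$ is replaced by polylogarithmic width and depth.
\item \textbf{Optimality.} The condition $W^2L^2\gtrsim\eps^{-d}/(n\sfW)$ is
necessary, also with a larger latent space. For $d\ge2$ this determines the
benefit of windows: they divide $WL$ by $\sqrt{\sfW}$, until the size is
polylogarithmic.
\end{enumerate}

\noindent\textbf{Organization.} Section \ref{sec:model} recalls the model,
Section \ref{sec:theory} states the results, and Section \ref{sec:concl}
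concludes. The proofs are in the appendices.

\medskip
\noindent\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the
Euclidean norm and $|\cdot|$ for the maximum norm or the length of an interval.
The ReLU is $\sigma(x)=\max\{x,0\}$, and $\cl(x)=\min\{\sigma(x),1\}$. The
$k$-fold composition of $f$ is $f^{\circ k}$.

\section{WeldNet for Model Reduction}\label{sec:model}

Let $\cM(0)\subset\R^D$ be a set of initial states and let $\sF(x,t)$ be the
state reached from $x$ after time $t$, so that $\sF(\sF(x,s),t)=\sF(x,s+t)$.
For $0\le s\le t\le T$ put $\cM(t)=\sF(\cM(0),t)$ and
$\cZ(t)=[0,1]^d\times\{t\}$, and let $\cM([s,t])$ and $\cZ([s,t])$ be the
unions of these sets over $[s,t]$.

The time grid is $t_k=k\Delta t$, $0\le k\le n$, with $\Delta t=T/n$. Grid
points $0=w_1<\dots<w_{\sfW+1}=T$ define the windows $[w_i,w_{i+1}]$. Window
$i$ has $n_i$ steps, and
\[ H=\max_i\,(w_{i+1}-w_i) \]
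is the largest window length. Window $i$ has an encoder
$\sE^i:\R^D\to\R^{d+1}$, a decoder $\sD^i:\R^{d+1}\to\R^D$, a propagator
$\sP^i:\R^{d+1}\to\R^{d+1}$ and, if $i<\sfW$, a transcoder
$\sT^i:\R^{d+1}\to\R^{d+1}$. The prediction at $t_k\in(w_i,w_{i+1}]$ is
\begin{equation}\label{eq:weld}
\sW(x,t_k)=\sD^i\circ(\sP^i)^{\circ(t_k-w_i)/\Delta t}\circ
\sT^{i-1}\circ(\sP^{i-1})^{\circ n_{i-1}}\circ\dots\circ
\sT^1\circ(\sP^1)^{\circ n_1}\circ\sE^1(x),
\end{equation}
and $\sW(x,0)=\sD^1\circ\sE^1(x)$.

\section{Approximation Theory}\label{sec:theory}

\subsection{Preliminaries}

The class $\FNN(d_{in},d_{out},L,W)$ consists of the feedforward ReLU networks
$\R^{d_{in}}\to\R^{d_{out}}$ with between $1$ and $L$ hidden layers of at most
$W$ neurons each. As in \cite{Weld}, the weights are arbitrary real numbers.
The following three assumptions are those of the main theorem of \cite{Weld}.

\begin{assumption}\label{as:1}
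The maps $\sF(\cdot,t-s):\cM(s)\to\cM(t)$, $0\le s\le t\le T$, have a common
Lipschitz constant $\Lip(\sF)$.
\end{assumption}

\begin{assumption}[Segmented Manifold]\label{as:2}
There are $0=s_1<\dots<s_{\sfS+1}=T$ such that each $\cM([s_j,s_{j+1}])$ is a
compact embedded manifold, and there is a smooth bijection
$\sD_*^j:\cZ([s_j,s_{j+1}])\to\cM([s_j,s_{j+1}])$, with smooth inverse
$\sE_*^j$, that takes $\cZ(t)$ onto $\cM(t)$ for each $t$.
\end{assumption}

\begin{assumption}[Latent Dynamics]\label{as:3}
For each $j\in[\sfS]$ there is a Lipschitz field $g^j$ on $\cZ([s_j,s_{j+1}])$
such that $z(t)=\sE_*^j(\sF(x,t))$ solves $\dot z=g^j(z)$ on $[s_j,s_{j+1}]$
for all $x\in\cM(0)$.
\end{assumption}

Smooth means $C^\infty$ up to the boundary. The quantities $\Lip(\sD_*)$,
$\Lip(g)$ and $\|g\|_\infty$ are maxima over the segments $[s_j,s_{j+1}]$. The
oracle propagator is $\sP_*^j(z,t)=\sE_*^j(\sF(\sD_*^j(z),t))$. The windows
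\emph{subdivide the segments} if each window lies in one segment.

\subsection{Main Theorems}

\begin{definition}\label{def:adm}
Let $0<\eps<1/2$ and $\lambda=C_0(\log_2(1/\eps))^{c_0}$. A pair $(W,L)$ is
\emph{$\eps$-admissible} if $W,L\ge\lambda$ and at least one of the following
holds:
\begin{itemize}
\item[(a)] $W^2L^2\ge\lambda\,H\,\Delta t^{\mu}\,\eps^{-d}$, where $\mu=1$ for
$d\ge2$ and $\mu=0$ for $d=1$;
\item[(b)] $d=1$ and $L\ge\lambda\,\Delta t/\eps$.
\end{itemize}
Here $c_0$ and $C_0$ are sufficiently large constants. The first depends only
on $d$, and the second only on $d$, $T$, $\Lip(g)$ and $\|g\|_\infty$.
\end{definition}

The core of the paper is the following statement about one segment.

\begin{lemma}[Propagator Approximation]\label{lem:prop}
Suppose Assumptions \ref{as:2} and \ref{as:3} hold, the windows subdivide the
segments, and $(W,L)$ is $\eps$-admissible. Fix $j\in[\sfS]$. The windows in
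segment $j$ have propagators $\sP^i\in\FNN(d+1,d+1,L,W)$ with the following
property. Start at $t_k=s_j$ from any $z\in\cZ(t_k)$, and apply in each time
step the propagator of the window containing that step. Then at every grid time
$t_l\in[t_k,s_{j+1}]$ the result is within Euclidean distance $\eps$ of
$\sP_*^j(z,t_l-t_k)$. In case {\rm(a)} this holds for every starting grid time
$t_k$ in the segment.
\end{lemma}

The proof is in Appendix \ref{app:prop}. We split the flow into small
corrections, one for each time interval in a hierarchy of scales. The
correction for an interval of length $h$ takes about $(h/\eps)^d$ bits to
describe, and there are $h/\Delta t$ steps in which to find the few bits that
concern the current position. This search runs in the low digits of the time
coordinate. Networks are continuous, so the search fails for some positions. We
arrange that a failure spoils only the searches then in progress, that it costs
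little, and that no trajectory meets more than $O(\log(1/\eps))$ failures.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and the windows subdivide the
segments. Let $0<\eps<1$, put
\[ \delta=\frac{\eps}{4\sfS\,(1+\Lip(\sF))(1+\Lip(\sD_*))}, \]
and let $(W,L)$ be $\delta$-admissible. Then there is a WeldNet
\eqref{eq:weld} with propagators in $\FNN(d+1,d+1,L,W)$ such that
\[ \max_{0\le k\le n}\ \sup_{x\in\cM(0)}\|\sW(x,t_k)-\sF(x,t_k)\|<\eps . \]
Its encoders and decoders are uniformly within $\delta$ of the oracle maps. For
any fixed $\alpha>0$, the encoders, decoders and transcoders can be taken of
depth $O(\log(1/\delta))$ and width $O(\delta^{-\alpha})$, with constants that
depend only on $\alpha$ and the oracle charts.
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}. Its last sentence
is a standard consequence of smoothness, and its constants involve $D$ and
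higher derivatives of the charts. To avoid this dependence on derivatives, one
can keep the autoencoders and transcoders of \cite{Weld}, with a few extra
clipping layers. The bound for the propagators is the same in either case.

The next theorem, proved in Appendix \ref{app:lower}, shows that this bound
cannot be improved. It assumes nothing about the latent codes that the networks
use.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ there is $c>0$ with the following property. Let $T=1$,
$D=d+1$ and $\sfS=1$. Consider the systems with identity charts and $g=(v,1)$,
where $v$ is smooth, independent of time, supported in $(0,1)^d$, bounded by
$1$ and $1$-Lipschitz. Fix $0<\eps<c$, a grid with $n$ steps, and $\sfW$
windows. Suppose that each of these systems is approximated at time $T$, with
uniform error less than $\eps$, by a WeldNet whose components have depth at
most $L$ and width at most $W$, and whose latent dimension is at most $W$. Then
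\[ W^2L^2\ \ge\ \frac{c\,\eps^{-d}}{n\sfW\log(1/\eps)} . \]
\end{theorem}

For equal windows $H\Delta t=T^2/(n\sfW)$. Hence, if $d\ge2$, or if $d=1$ and
$\Delta t=O(\eps)$, the least value of $WL$ that works in the worst case is
\begin{equation}\label{eq:rate}
1+\big(n\sfW\eps^{d}\big)^{-1/2}
\end{equation}
up to logarithmic factors. With $W=\lceil\lambda\rceil$, the same expression
bounds the number of weights of a propagator and its operations per step, again
up to logarithmic factors. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Result & Time steps & $WL$ for the propagator\\ \hline
Main theorem of \cite{Weld} & $n\gtrsim1/\eps$ & $\eps^{-(d+1)}$\\
Euler step with \cite{SYZ,Nagler} & $n\gtrsim1/\eps$ & $\eps^{-(d+1)/2}$\\
Theorem \ref{thm:main}, $d\ge2$ & any $n$ & $1+(n\sfW\eps^d)^{-1/2}$\\
Theorem \ref{thm:main}, $d=1$ & $n\gtrsim1/\eps$ & $1$\\ \hline
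\end{tabular}
\caption{Propagator sizes for a fixed system and equal windows, without
logarithmic factors.}
\label{tab}
\end{table}

\noindent\textbf{Remark.} Our depth is at least polylogarithmic, whereas the
propagators of \cite{Weld} have logarithmic depth. Like other constructions
based on bit extraction \cite{BMM,Yar18}, ours uses exact arithmetic and
weights with many digits. Such weights cannot be avoided at the size
\eqref{eq:rate}: the proof of Theorem \ref{thm:lower} exhibits $2^{c\eps^{-d}}$
systems that need distinct networks, so the weights must hold $c\eps^{-d}$ bits
in total. For $d=1$ and $\Delta t\gg\eps$, our upper and lower bounds do not
match in general.

\section{Conclusion}\label{sec:concl}

For $d\ge2$, the expressive power of WeldNet under Lipschitz latent dynamics is
governed by the single quantity $n\sfW W^2L^2$, which has to reach $\eps^{-d}$
up to logarithmic factors. Requiring accuracy at all times, and using only
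$d+1$ latent coordinates, costs no more than logarithmic factors. The optimal
size for $d=1$ on coarse grids remains open, as do the exact logarithmic
factors. The results concern representation, and we make no claim that training
finds these networks.

\appendix

\section{Helper Approximation Results}

The tools in this section are standard. Put $\Omega=[-1,2]^d$. Minima, maxima,
medians and clipping are computed exactly by ReLU networks, and two neurons
carry a real number through a layer. We also use the following four devices.

\medskip
\noindent\textbf{Gates.} If $\beta\in\{0,1\}$ and $|y|\le B$, then
$\beta y=\sigma(y-B(1-\beta))-\sigma(-y-B(1-\beta))$. Our networks are only
used on compact sets, so a bound $B$ always exists. A network can therefore
choose between the outputs of two subnetworks according to a bit.

\medskip
\noindent\textbf{Circuits.} Using $\min\{x,y\}$ and $1-x$, a Boolean circuit of
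size $s$ becomes a network of width and depth $O(s)$. Thus arithmetic and
comparisons of $s$-bit integers, including division with remainder, take width
and depth polynomial in $s$.

\medskip
\noindent\textbf{Integer parts.} Let $0<\theta\le1$ and let $x\in[0,2^s)$ have
fractional part at most $1-\theta$. Its binary digit of value $2^{s-1}$ is
$\cl(1+(x-2^{s-1})/\theta)$. Subtracting and repeating gives all digits of
$\lfloor x\rfloor$ with width and depth $O(s)$, independently of $\theta$.

\medskip
\noindent\textbf{Stacks \cite{SS}.} For $\omega\in\{0,1\}^s$ and $r\in[0,1]$
let
\[ \st{\omega}{r}=\sum_{i=1}^s2\omega_i3^{-i}+3^{-s}r\in[0,1]. \]
To \emph{push} $\beta$ is to replace $r$ by $(2\beta+r)/3$. To \emph{pop} is to
compute $\beta=\cl(3r-1)$ and replace $r$ by $3r-2\beta$. Both operations have
constant size and keep $\beta$ and $r$ in $[0,1]$. Popping $s$ times from
$\st{\omega}{r}$ returns $\omega$ and leaves $r$. It is essential below that
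this is true for \emph{every} $r\in[0,1]$.

\begin{proposition}[Tables; compare \cite{SYZ}]\label{prop:table}
Every function $y:[W]^2\times[L]\to[0,1]$ is computed exactly by a network of
width $O(W)$ and depth $O(L)$.
\end{proposition}

\begin{proof}
On input $(x_1,x_2,x_3)$ compute $e_i=\sigma(1-|x_1-i|)$ for $i\in[W]$, and
carry these values and the input forward. For $k=1,\dots,L$ in turn, add
\[ \sum_{j\in[W]}\sigma\Big(\sum_{i\in[W]}y(i,j,k)\,e_i-|x_2-j|-|x_3-k|\Big) \]
to a running sum. Only the term with $(j,k)=(x_2,x_3)$ can be nonzero, and it
equals $y(x_1,x_2,x_3)$.
\end{proof}

\begin{proposition}[A universal network]\label{prop:univ}
Let $s\ge d+1$. There is a network $U(\omega,z)$, whose width, depth and number
of inputs are polynomial in $s$, with the following property. For every
$f\in\FNN(d,d,s,s)$ with weights and biases in $[-s,s]$, some binary word
$\omega$ satisfies $|U(\omega,z)-f(z)|\le2^{-s}$ for all $z\in\Omega$.
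\end{proposition}

\begin{proof}
Pad $f$ to the fully connected architecture of width and depth $s$. By
induction over the layers, its neurons are bounded by $s^{O(s)}$ on $\Omega$,
and changing all parameters by at most $\zeta\le1$ changes the output by at
most $s^{O(s)}\zeta$. So we may round each parameter to a difference of two
nonnegative binary numbers with $O(s^2)$ digits. Let $\omega$ list these
digits. A weight times a neuron is then a fixed linear combination of products
of a digit and that neuron, and each such product is a gate.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Lemma \ref{lem:prop}}\label{app:prop}

An affine change of the time coordinate can be absorbed in the first and last
layers. So let $T=1$ and let the segment be $[0,T']$ with $T'\le1$. Write
$g^j=(v,1)$, and from now on let $z\in\R^d$ denote the position without the
time coordinate. Extend $v$ to $z\in\R^d$ by projecting onto the cube, and by
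zero for $t>T'$. Let $\Lambda\ge1$ bound $|v|$ and its Lipschitz constant in
$z$. All distances in this subsection use the maximum norm. The flow
$\Phi_{s,t}$ of $v$ maps $[0,1]^d$ onto itself, because $\sF(\cdot,t-s)$ maps
$\cM(s)$ onto $\cM(t)$. For $I=[s,t]$ we write $\Phi_I=\Phi_{s,t}$.

Constants $C$ depend only on $d$ and $\Lambda$. By enlarging $C_0$, it is
enough to prove the lemma with error $C\eps$ and for $\eps$ below a threshold
that depends on $d$ and $\Lambda$. Put
\[ b=4(d+1)\lceil\log_2(1/\eps)\rceil,\qquad\eta=\eps^{d+3}. \]
The symbol $\poly(b)$ denotes a bound $Cb^c$ with $c$ depending only on $d$. A
network is \emph{small} if its width and depth are $\poly(b)$. Fix the small
network $U$ of Proposition \ref{prop:univ} for a sufficiently large
$s=\poly(b)$, with $s\ge b$. A \emph{code} for a map $F$ on $B\subset\Omega$ is
a word $\omega$ such that $|U(\omega,\cdot)-F|\le\eta$ on $B$.

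\subsubsection{A register in the time coordinate}

Let $q=\lceil\eps^{d+1}/\Delta t\rceil$, $\tau=q\Delta t$ and
$K=\lceil T'/\tau\rceil$. Then $\eps^{d+1}\le\tau\le1$ and $K\tau\le2$. If
$q>1$, then $\tau\le2\eps^{d+1}$. For $0\le k<K$, \emph{round} $k$ is the time
step that begins at $k\tau$. A window contains at most
$N=\lceil H/\tau\rceil$ rounds. Treating the cases $q=1$ and $q>1$ separately
gives
\begin{equation}\label{eq:Q}
Q:=N\tau^{1+\mu}\eps^{-d}\le1+H\Delta t^\mu\eps^{-d}\le2\eps^{-d}.
\end{equation}

For each window we shall construct a network $(k,z,r)\mapsto(z',r')$ that
performs its rounds. It takes $k$ in binary, a position $z\in\Omega$ and a
register $r\in[0,1]$, and it returns $r'\in[0,1]$. These networks will satisfy:
\begin{itemize}
\item[($*$)] If rounds $k_0,\dots,k-1$ are performed on
$(z,r)\in[0,1]^d\times[0,1]$, where $k_0\le k\le K$, the resulting position is
within $\eps$ of $\Phi_{k_0\tau,k\tau}(z)$.
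\end{itemize}
In case (b) we prove ($*$) only for $k_0=0$.

This implies the lemma. Put $\zeta=\min\{\Delta t/2,\eps\}$. At time $t_l$ the
last latent coordinate will be $y=t_l+\zeta r$, with $r=0$ at the start. The
fractional part of $y/\tau$ is at most $1-1/(2q)$, so a small network finds the
digits of $k=\lfloor l/q\rfloor$. The number
$\chi=\cl(2-2(y-k\tau)/\Delta t)$ is $1$ if $q$ divides $l$ and $0$ otherwise.
If $\chi=1$, then $r=\cl((y-k\tau)/\zeta)$, and the propagator returns
$(z',y+\Delta t+\zeta(r'-r))$. If $\chi=0$, it returns $(z,y+\Delta t)$. The
time coordinate is then always accurate to $\eps$. For $q=1$ the bound on the
position is ($*$). For $q>1$ the initial and final times are rounded up to
multiples of $\tau$, which adds an error of at most $C\tau\le C\eps$.

The next four parts prove ($*$) in case (a), and the last part treats case (b).

\subsubsection{A multiscale factorization of the flow}

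Put $\kappa=2\Lambda e^\Lambda$, $a=\eps/b^5$, $h_j=b^j\tau$ and
$\rho_j=\eps/h_j$. Let $m$ be the largest $j\ge1$ with $\kappa h_j\le1/2$, or
$m=0$ if there is none. Then $m\le\log_2(1/\tau)\le b/4$ and
$1/(2\kappa b)<h_m\le1$. A \emph{block} of level $j\in\{0,\dots,m\}$ is an
interval $[\iota h_j,(\iota+1)h_j]$ with $\iota\ge0$ an integer and
$\iota h_j<K\tau$. It is \emph{complete} if it lies in $[0,K\tau]$. Level $j$
and its blocks are \emph{active} if $h_j>a$. Let $\cJ$ be the set of active
levels $j\ge1$.

Let $I$ be a block of length $h$. By Gr\"onwall's inequality, $u=\Phi_I-\id$
satisfies $|u|\le\Lambda h$ and $\Lip(u)\le\kappa h/2$. If $I$ is inactive, put
$u_I=0$. Otherwise define each component of $u_I$ by McShane's formula
\cite{McShane},
\[ u_I^i(z)=\min_{y\in(a/h)\mathbb Z^d}\big(u^i(y)+\kappa h|z-y|\big). \]
Every term is at least $u^i(z)+\kappa h|z-y|/2$, and a nearest lattice point
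gives at most $u^i(z)+3\kappa a/4$. Hence only lattice points with
$|z-y|\le3a/(2h)$ matter. In both cases $A_I=\id+u_I$ satisfies
\begin{equation}\label{eq:A}
|A_I-\Phi_I|\le\kappa a,\qquad\Lip(u_I)\le\kappa h,\qquad|u_I|\le Ch .
\end{equation}
If $m\ge1$, each $A_I$ is a bijection of $\R^d$, and $A_I$ and $A_I^{-1}$ are
$e^{2\kappa h}$-Lipschitz.

For a block $I$ of level $0$ put $F_I=A_I$. For a complete block $I$ of level
$j\ge1$, made of the blocks $J_1,\dots,J_b$ of level $j-1$ in chronological
order, put
\[ F_I=A_I\circ A_{J_1}^{-1}\circ\dots\circ A_{J_b}^{-1}. \]
If $I$ is inactive, then $F_I=\id$. List the complete blocks by right endpoint,
breaking ties by increasing level. The list has at most $2K$ entries. Let
$F_\ell$ be the map of the $\ell$th entry and $t(\ell)$ its right endpoint, and
put $t(0)=0$.

\begin{lemma}\label{lem:factor}
For $0\le\ell\le\ell'$, the map $F_{\ell'}\circ\dots\circ F_{\ell+1}$ is
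$C$-Lipschitz and lies within $\gamma:=Cb^2a$ of $\Phi_{t(\ell),t(\ell')}$. In
particular, $|F_I-\id|\le\gamma$ for complete blocks of level at least $1$.
\end{lemma}

\begin{proof}
If consecutive blocks $I_1,\dots,I_p$ have union $[s,t]\subset[0,2]$, then
\eqref{eq:A} and telescoping give
\begin{equation}\label{eq:tele}
|A_{I_p}\circ\dots\circ A_{I_1}-\Phi_{s,t}|\le p\,e^{2\Lambda}\kappa a,
\qquad\Lip(A_{I_p}\circ\dots\circ A_{I_1})\le e^{2\kappa}.
\end{equation}
There are at most $4\kappa b$ complete blocks of level $m$, so this settles the
case $m=0$.

Let $m\ge1$ and $\Psi_\ell=F_\ell\circ\dots\circ F_1$. By induction,
$\Psi_\ell$ is the chronological composition of the $A_I$ over a partition of
$[0,t(\ell)]$ into blocks. Indeed, an entry of level $0$ appends a block, and
an entry of higher level merges the last $b$ blocks. The partition has at most
$b$ blocks of each level below $m$, and so at most $Cb^2$ blocks. Thus
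$|\Psi_\ell-\Phi_{0,t(\ell)}|\le Cb^2a$ by \eqref{eq:tele}, and
$\Psi_\ell^{\pm1}$ are $e^{4\kappa}$-Lipschitz. The map in the lemma is
$\Psi_{\ell'}\circ\Psi_\ell^{-1}$, which gives the Lipschitz bound. For
$z=\Psi_\ell(y)$,
\[ |\Psi_{\ell'}(y)-\Phi_{t(\ell),t(\ell')}(z)|\le
|\Psi_{\ell'}(y)-\Phi_{0,t(\ell')}(y)|
+e^{2\Lambda}|\Phi_{0,t(\ell)}(y)-\Psi_\ell(y)|\le Cb^2a . \]
Finally, an entry of level at least $1$ has the same right endpoint as the
entry before it.
\end{proof}

\begin{lemma}\label{lem:code}
Let $I$ be a complete active block of level $j$. Then $F_I$ has a code on every
set $B\subset\Omega$ of diameter at most $6e^\Lambda\rho_j$.
\end{lemma}

\begin{proof}
An active block $J$ of level at most $j$ uses a lattice whose mesh lies between
$a/h_j=\rho_j/b^5$ and $1$. On a set of diameter $C\rho_j$ within distance $C$
of $\Omega$, each component of $u_J$ is therefore a minimum of at most
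$Cb^{5d}$ terms. So on such a set $u_J$ is a small network with bounded
weights. This proves the case $j=0$.

For $j\ge1$, replace each $A_J^{-1}(z)$ in the definition of $F_I$ by $y_b$,
where $y_0=z$ and $y_{i+1}=z-u_J(y_i)$. The iteration contracts by a factor
$1/2$, so its error is at most $C2^{-b}$. The resulting change in $F_I$ is at
most $Cb2^{-b}\le\eta/2$. Each map $z\mapsto y_i$ is $e^{2\kappa|J|}$-Lipschitz
and moves points by at most $C|J|$. Hence, when the input ranges over $B$, the
argument of each of the $b^2+1$ evaluations of $u_J$ or $u_I$ ranges over a set
of the kind considered above. The composition is thus a small network with
bounded weights on $B$, and Proposition \ref{prop:univ} applies.
\end{proof}

\subsubsection{Grids that every trajectory rarely meets}

Choose a prime $p$ with $(m+1)K\le p\le2(m+1)K$. Put $\nu=30db$, and let $f$ be
a polynomial of degree less than $\nu$ over $\mathbb F_p=\{0,\dots,p-1\}$. To
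the block $I$ of level $j\in\cJ$ that begins at $k\tau$ we attach the shift
$\xi_I=\rho_jf(k+jK)/p$. A small network computes it from $k$. The \emph{cells}
of $I$ are the cubes on which the index
\begin{equation}\label{eq:cell}
\big(\lfloor(z_i+1+\xi_I)/\rho_j\rfloor\big)_{i\in[d]}
\end{equation}
is constant. The hyperplanes between them are the \emph{walls} of $I$.

\begin{lemma}\label{lem:walls}
The polynomial $f$ can be chosen so that, for every $y\in[0,1]^d$, there are
fewer than $\nu$ blocks $I$ with level in $\cJ$ for which $\Phi_{0,\min I}(y)$
is within $2\eps$ of a wall of $I$.
\end{lemma}

\begin{proof}
Choose $f$ uniformly at random. Its values at any $\nu$ distinct points are
independent and uniform, by Lagrange interpolation \cite{Joffe}. Fix $y$. The
probability that $\Phi_{0,\min I}(y)$ is within $3\eps$ of a wall of $I$ is at
most $d(6\eps/\rho_j+1/p)=d(6h_j+1/p)$. Level $j$ has at most $3/h_j$ blocks,
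and the levels in $\cJ$ have at most $p$ blocks together. So these
probabilities sum to at most $d(18m+1)\le5db$. A union bound over sets of $\nu$
blocks shows that $\nu$ or more of the events occur with probability at most
\[ (5db)^\nu/\nu!\le(5edb/\nu)^\nu\le2^{-\nu}. \]
The cube has an $e^{-2\Lambda}\eps$-net with $(C/\eps)^d<2^\nu$ points, so one
$f$ works for all points of the net. Every trajectory stays within $\eps$ of
the trajectory of a point of the net.
\end{proof}

\subsubsection{Construction of the rounds}

Let $W'\ge3$ and $L'\ge1$ be integers with
\begin{equation}\label{eq:WL}
(W'L')^2\ge20\cdot5^d\,b^{5d+2}\,Q .
\end{equation}
We construct networks of width $W'\poly(b)$ and depth $L'\poly(b)$. By
\eqref{eq:Q}, this is enough for case (a). We may assume $W',L'\le2^b$, since
lowering either number to $2^b$ preserves \eqref{eq:WL}.

\medskip
\noindent\textbf{Schedule.} Let $c_0,c_1,\dots$ be the digits of $k$ in base
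$b$, lowest first. Round $k$ \emph{serves} level $j\in\cJ$ if $c_{j-1}\le1$ and
$c_0,\dots,c_{j-2}\ge2$. It is a \emph{load round} if $c_{j-1}=0$ and a
\emph{read round} if $c_{j-1}=1$. A round serves at most one level. A complete
block of level $j$ has
\[ M_j=(b-2)^{j-1}\ge b^{j-1}/2 \]
load rounds, and after them $M_j$ read rounds. The inequality uses $m\le b/4$.
As in rate-monotonic scheduling \cite{LL}, shorter blocks go first:
\begin{itemize}
\item[(S)] When a round serves level $j$, the current blocks of all lower
levels in $\cJ$ have finished their read rounds.
\end{itemize}
This holds because their digits $c_i$ are already at least $2$.

\medskip
\noindent\textbf{Stored data.} For $z\in\Omega$, the index \eqref{eq:cell} lies
in a fixed set of $R_j=(\lfloor3/\rho_j\rfloor+2)^d$ indices, which we number
lexicographically from $1$ to $R_j$. Since $d\ge1+\mu$ and $h_j\le1$, every
active level $j\ge0$ satisfies
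\[ R_j\le(5h_j/a)^d\le Eb^{2j},\qquad E:=5^da^{-d}\tau^{1+\mu}. \]
Cell number $c$ of the block $I=[\iota h_j,(\iota+1)h_j]$ has the \emph{key}
$\iota R_j+c$. If $I$ is complete and $j\in\cJ$, the \emph{record} of this cell
is its key followed by a code for $F_I$ on
\begin{equation}\label{eq:B}
\{z\in\Omega:|z-\Phi_I(z_c)|\le3e^\Lambda\rho_j\},
\end{equation}
where $z_c$ is the center of the cell. The code exists by Lemma \ref{lem:code}.
All records have the same length $\poly(b)$.

The load rounds of $I$ meet at least $b^{j-1}/(2N)$ windows. Divide the records
of $I$ as evenly as possible among these windows, giving smaller keys to
earlier windows. At each level, a window then owns an interval of keys. A
window contains all rounds of at most $N/b^j$ blocks of level $j$, and some
rounds of at most two others. So the number of records of level $j$ that it
owns is at most
\[ \frac N{b^j}R_j+2\Big(1+\frac{2NR_j}{b^{j-1}}\Big)\le2+5ENb^{j+1}. \]
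Cut these records, in order, into \emph{tapes} of $L'M_j$ records, and pad the
last tape with zeros. Since $EN=5^db^{5d}Q$, the number of tapes is at most
\[ 3+10ENb^2/L'\le W'^2L' \]
by \eqref{eq:WL}. The window stores the numbers $\st{\text{tape}}{0}$ in a
table (Proposition \ref{prop:table}). Given a key, a small circuit decides
whether the window owns it and finds the table index of its tape.

\medskip
\noindent\textbf{A round.} The register is used as a stack. A \emph{header}
consists of a key, a flag bit and a code. The \emph{frame} of a block is its
header followed by the unread part of its tape. Round $k$ has four stages.
\begin{enumerate}
\item \emph{Open.} For each $j\in\cJ$ with $b^j\mid k$, in decreasing order,
let $I$ be the block of level $j$ that begins at $k\tau$. Push a tape of zeros,
which is one multiplication of $r$ by a constant. Compute the key of the cell
of $I$ that contains $z$, using integer parts with $\theta=\eps/\rho_j$. Push a
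header with this key, flag $0$ and code $0$.
\item \emph{Serve.} If the round serves level $j$, pop one header for each
level of $\cJ$ up to $j$, and work on the last one. In a load round, if the
flag is $0$ and the window owns the key, add the table entry of its tape to $r$
and set the flag to $1$. In a read round, pop $L'$ records one after another,
and copy the code of a record into the header if the keys agree. Then push the
headers back in their original order.
\item \emph{Advance.} Replace $z$ by a point within $\eta$ of $F_I(z)$, where
$I=[k\tau,(k+1)\tau]$. This is explained below.
\item \emph{Close.} For each $j\in\cJ$ with $b^j\mid k+1$, in increasing order,
pop a header and let $\omega$ be its code. Clip $U(\omega,z)-z$ to
$[-\gamma,\gamma]^d$ and add the result to $z$.
\end{enumerate}
Near a wall, the computed key need not consist of bits, and the network then
does not follow this description. We clip every pushed digit, and every new
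value of $r$, to $[0,1]$. Which operations are executed depends only on $k$, so
that is never affected.

Stage 3 does not use the register, and it does nothing if level $0$ is
inactive. Otherwise we take a median over shifted grids, as in
\cite{LSYZ,LiangChen}. Use \eqref{eq:cell} with $j=0$ and the $2d+1$ shifts
$i\rho_0/(2d+1)$, $0\le i\le2d$. For each shift, the window stores one record
for each of its rounds and each cell. The record holds a code for $F_I$ on the
part of the cell in $\Omega$. These records, at most $NR_0\le NE$ of them, fit
in $W'^2L'$ tapes of $L'$ records. For each shift the network computes the key
with $\theta=1/(2d+1)$, fetches the tape, reads all of it, and evaluates $U$
with the code it finds. Each coordinate of $z$ gives a fractional part above
$1-\theta$ for at most one shift. So at least $d+1$ of the results are within
$\eta$ of $F_I(z)$, and the same is true of their coordinatewise median.

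A round consists of $O(b)$ operations, each switched by a bit computed from
$k$. Each operation uses small networks, at most one table, and at most $L'$
readings of a record. This gives the stated width and depth.

\subsubsection{Error analysis}

Consider a run that starts in round $k_0$ from $(z^0,r)$, and let
$x(t)=\Phi_{k_0\tau,t}(z^0)$. Since the flow maps the cube onto itself, $x$ is
part of a trajectory covered by Lemma \ref{lem:walls}. The opening of a block
is \emph{clean} if the position at that moment lies in $\Omega$ and has
distance at least $\eps$ from the walls of the block. The key is then computed
exactly. A complete block $I$ with level in $\cJ$ is \emph{sound} if it is
opened during the run and all blocks contained in $I$ with level in $\cJ$,
including $I$, are opened cleanly.

\begin{lemma}\label{lem:sound}
When a sound block is closed, the code used is that of the cell in which it was
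opened.
\end{lemma}

\begin{proof}
Let $I$ be sound of level $j$. We claim that, from the opening of $I$ to its
closing, the register between operations equals $\st{\omega}{r'}$ for some
$r'\in[0,1]$. Here $\omega$ is the concatenation, by increasing level, of the
intended frames of the open blocks contained in $I$.

This holds just after $I$ is opened, whatever the register was before. A clean
opening of a lower level puts its frame in front. Suppose a round serves a
level $j'\le j$. By (S), the frames in front of the frame of level $j'$ are
bare headers, so the correct headers are popped. In a load round, adding
$\st{\text{tape}}{0}$ overwrites the tape of zeros, and the flag prevents a
second addition. In a read round, the next $L'$ records are popped exactly. In
both cases the claim is preserved. Suppose a round serves a level $j'>j$. By
(S), all frames in $\omega$ are bare headers. They are popped exactly and
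pushed back unchanged, and what happens in between only changes $r'$ within
$[0,1]$. When a block contained in $I$ is closed, its tape is exhausted and the
lower levels have just been closed, so exactly its frame is removed. Levels
above $j$ are opened before $I$ and closed after it. This proves the claim.

The window that owns the key of $I$ contains a load round of $I$. So the right
tape is loaded, and the $M_j$ read rounds then scan all of it. Keys are
positive and distinct, so exactly one record matches.
\end{proof}

Let $\ell_0$ be the number of entries in the list with right endpoint at most
$k_0\tau$. Stages 3 and 4 process the entries $\ell>\ell_0$ in order. Inactive
entries are skipped, which is exact because their maps are the identity. Let
$z_\ell$ be the position after entry $\ell$, with $z_{\ell_0}=z^0$, and put
$e_\ell=|z_\ell-F_\ell(z_{\ell-1})|$. We prove by induction that
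$|z_\ell-x(t(\ell))|\le\eps$, which gives ($*$).

Assume this for all $\ell<\ell'$. Then these positions lie in $\Omega$. We
bound $e_\ell$ for $\ell\le\ell'$. An entry of level $0$ has $e_\ell\le\eta$.
Let $I=[s,t]$ be sound and opened in the cell with center $z_c$. Then
$|x(s)-z_c|\le\rho_j/2+\eps\le2\rho_j$. The position just before $I$ is closed
is within $\eps$ of $x(t)=\Phi_I(x(s))$, so it lies in the set \eqref{eq:B}.
Clipping does not increase the error, because $|F_I-\id|\le\gamma$. Hence
$e_\ell\le\eta$ by Lemma \ref{lem:sound}. For an unsound block with level in
$\cJ$, clipping gives $e_\ell\le2\gamma$.

At each unclean opening so far, $x$ was within $2\eps$ of a wall. By Lemma
\ref{lem:walls} there have been fewer than $\nu$ of these, and each makes at
most $m$ blocks unsound. At most $m$ further blocks began before the run. Lemma
\ref{lem:factor} and telescoping now give
\[ |z_{\ell'}-x(t(\ell'))|\le\gamma+C\sum_{\ell_0<\ell\le\ell'}e_\ell
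\le\gamma+C\big(2K\eta+2\gamma m(\nu+1)\big)\le C\eps^2+C\eps/b\le\eps . \]
Here we used $K\le2\eps^{-(d+1)}$, $\gamma=C\eps/b^3$ and $m(\nu+1)\le Cb^2$.
This completes case (a).

\subsubsection{The case (b)}

Let $d=1$. In this case the register will not depend on the position. Redefine
$m=\lceil\log_2(b^2/\eps)\rceil$ and $a=2^{-m}$, and write
$\Phi_t=\Phi_{0,t}$. This is an increasing bijection of $[0,1]$. For every
interval $J\subset[0,1]$, the function $t\mapsto\log|\Phi_t(J)|$ is
$\Lambda$-Lipschitz.

Assign a time $t(J)\ge0$ to each dyadic interval $J\subset[0,1]$ of length
$2^{-j}$, $0\le j<m$. The assignment determines a unique increasing bijection
$\Psi$ of $[0,1]$ that is affine on the dyadic intervals of length $a$ and
satisfies
\[ \frac{|\Psi(J')|}{|\Psi(J)|}=\frac{|\Phi_{t(J)}(J')|}{|\Phi_{t(J)}(J)|}
\qquad\text{for both halves $J'$ of each $J$.} \]
Extend $\Psi$ to $\R$ by the identity. For $t\le2$, call the assignment
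\emph{$t$-recent} if $0\le t-t(J)\le a/|J|$ for all $J$. Each ratio above then
differs from its value at time $t$ by a factor of at most $e^{2\Lambda a/|J|}$.
Multiplying over the levels and using $\sum_{j<m}2^ja\le1$, we see that the
slopes of $\Psi$ lie in $[e^{-4\Lambda},e^{4\Lambda}]$.

Changing one value $t(J)$ replaces $\Psi$ by $B\circ\Psi$, where $B$ is the
identity outside $\Psi(J)$ and is affine on the image of each half of $J$. If
both assignments are $t$-recent, then $B$ has bounded slopes and
$|B-\id|\le C|\Psi(J)|\,a/|J|\le Ca$. Changes within one level have disjoint
supports. Setting all times to $t$, one level after another, produces the
piecewise linear interpolant of $\Phi_t$ with mesh $a$. Therefore every
$t$-recent assignment satisfies
\begin{equation}\label{eq:d1}
|\Psi-\Phi_t|\le C(m+1)a\le\eps/2\qquad\text{on }[0,1].
\end{equation}

Divide each round into $R=\lceil\tau/a\rceil$ substeps, and put
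$\tau'=\tau/R\le a$. Start with all $t(J)=0$, so that $\Psi_0=\id$. Number the
intervals of length $2^{-j}$ from $0$ to $2^j-1$. In substep $i=0,1,\dots$, for
each $j<m$, set $t(J)=(i+1)\tau'$ for the interval with number $i\bmod2^j$.
Call the resulting map $\Psi_{i+1}$. Each interval of length $2^{-j}$ is
updated once in every $2^j$ substeps, so all assignments met during substep $i$
are $(i+1)\tau'$-recent. Thus $\Psi_{i+1}\circ\Psi_i^{-1}$ is a composition of
$m$ piecewise linear maps with bounded slopes and at most three breakpoints
each. It therefore has a code $\omega_i$ on $\Omega$.

Round $0$ first sets $r=\st{\omega_0\omega_1\cdots\omega_{KR-1}}{0}$. Every
round then repeats the following $R$ times: pop a code $\omega$ and replace $z$
by $U(\omega,z)$. There are $KR\le C\eps^{-2}$ substeps, and all maps
$\Psi_{i'}\circ\Psi_i^{-1}$ are $e^{8\Lambda}$-Lipschitz. By induction, the
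position stays in $\Omega$, and after $i$ substeps it is within
$C\eps^{-2}\eta\le\eps/2$ of $\Psi_i(z^0)$, where $z^0$ is the initial
position. With \eqref{eq:d1} this proves ($*$) for $k_0=0$. The width is
$\poly(b)$, and the depth is $R\poly(b)\le(1+\Delta t/\eps)\poly(b)$. Lemma
\ref{lem:prop} is proved. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use \cite[Theorem 1]{Yar17}: a function in the unit ball of
$W^{s,\infty}([0,1]^p)$ is approximated uniformly to accuracy $\delta\le1/2$ by
a ReLU network of depth $O(\log(1/\delta))$ with
$O(\delta^{-p/s}\log(1/\delta))$ neurons, where the constants depend on $p$ and
$s$. Connections that skip layers can be removed by carrying the neurons
forward, so the same bound holds for the width. The maps $\sE_*^j$, $\sD_*^j$
and $\sE_*^{j+1}\circ\sD_*^j|_{\cZ(s_{j+1})}$ extend smoothly to cubes in their
ambient spaces. Taking $s$ large, we approximate each of them to Euclidean
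accuracy $\delta/3$ with depth $O(\log(1/\delta))$ and width
$O(\delta^{-\alpha})$.

Projection onto a box is a ReLU network and does not increase distances. For
each window in segment $j$ we make the following choices.
\begin{itemize}
\item The encoder is the approximation of $\sE_*^j$, projected onto
$\cZ([s_j,s_{j+1}])$, with its time coordinate $y$ then replaced by
$s_j+\sigma(y-s_j-\delta/3)$. It is accurate to $\delta$ and maps $\cM(s_j)$
into $\cZ(s_j)$.
\item The decoder projects onto $\cZ([s_j,s_{j+1}])$ and applies the
approximation of $\sD_*^j$.
\item The propagator comes from Lemma \ref{lem:prop} with accuracy $\delta$.
\item The transcoder is the identity if the window ends before $s_{j+1}$.
Otherwise it is the approximation of $\sE_*^{j+1}\circ\sD_*^j$, preceded and
followed by the projection onto $\cZ(s_{j+1})$.
\end{itemize}

Fix $x\in\cM(0)$. Let $z_j\in\cZ(s_j)$ be the latent state with which the
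network enters segment $j$, and put $y_j=\sD_*^j(z_j)\in\cM(s_j)$. The encoder
gives $\|y_1-x\|\le\Lip(\sD_*)\delta$. The propagators of segment $j$ and the
transcoder at its end each contribute a latent error of at most $\delta$, so
\[ \|y_{j+1}-\sF(y_j,s_{j+1}-s_j)\|\le2\Lip(\sD_*)\delta . \]
If $t_k$ is decoded in segment $j$, then Lemma \ref{lem:prop} also gives
\[ \|\sW(x,t_k)-\sF(y_j,t_k-s_j)\|\le(1+\Lip(\sD_*))\delta . \]
By Assumption \ref{as:1} and telescoping,
$\|\sF(y_j,t_k-s_j)-\sF(x,t_k)\|\le2\sfS\Lip(\sF)\Lip(\sD_*)\delta$. The sum of
the last two bounds is at most $3\eps/4$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We count sign patterns, following \cite{BMM,BHLM,Yar17}; see \cite{LiangChen}
for repeated modules of fixed size. Constants depend only on $d$. Fix a smooth
$1$-Lipschitz function $\psi$ supported in $(-1/2,1/2)^d$, with
$0\le\psi\le c_1$, that equals a constant $c_1\in(0,1/4]$ on $[-1/4,1/4]^d$.
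Put $G=\lfloor c_1/\eps\rfloor$ and $M=G^d$. Let $z_1,\dots,z_M$ be the centers
of the subcubes of $[0,1]^d$ of side $1/G$. For $\omega\in\{\pm1\}^M$ define
\[ v_\omega(z)=\frac1G\sum_{i=1}^M\omega_i\,\psi\big(G(z-z_i)\big)\,
(1,0,\dots,0). \]
This field belongs to the class in the theorem, and its system satisfies
Assumptions \ref{as:1}--\ref{as:3}. During $[0,1]$ the trajectory of $z_i$ has
constant velocity, and its first coordinate changes by $\omega_ic_1/G$. Since
$c_1/G\ge\eps$, an accurate WeldNet makes the first coordinate of
$\sW((z_i,0),1)-(z_i,1)$ have the sign $\omega_i$. So the networks realize all
$2^M$ sign patterns.

Pad the latent dimension to $W$, and each component to the fully connected
architecture of width $W$ and depth $L$. The prediction at time $1$ then depends
on $P\le C\sfW W^2L$ parameters. It involves at most $3n$ calls of components,
and so at most $K=6nL$ affine layers. By \cite[Lemma 17]{BHLM}, $R\ge P$
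polynomials of degree at most $K$ in $P$ variables have at most $2(2eRK/P)^P$
patterns of positive and nonpositive values. Repeating polynomials if
necessary, we get the bound $(4eRK)^P$ for every $R\ge1$.

Fix the activation patterns of the earlier layers on the $M$ inputs. The at
most $MW$ preactivations of the next layer are then polynomials of degree at
most $K$ in the parameters. This remains true when parameters are shared
between layers. Refining the partition of the parameter space layer by layer,
and finally by the $M$ output signs, we obtain
\[ 2^M\le(4eMWK)^{PK},\qquad\text{so}\qquad M\le C\,n\sfW W^2L^2\log(CMWLn). \]
If $n\sfW W^2L^2\ge M$, the theorem holds. Otherwise $n,W,L\le M$, and the
logarithm is at most $C\log(1/\eps)$. Since $M\ge(c_1/(2\eps))^d$, the theorem
follows in this case too. \qed

\end{document}
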